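# The contrastive likelihood ratio: how well can it be computed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive dimension reduction looks for directions along which a foreground group varies and a background group does not. Hawke, Ma and Li (2024) suggested a likelihood ratio test for the existence of such directions and left its computation open. We determine, up to an absolute constant factor and assuming P ≠ NP, the relative error with which the test statistic can be computed in polynomial time on spiked data. Here the intrinsic dimensions are part of the input, both sample covariance matrices are close to spiked matrices, every spike is at least $\lambda$ times the noise variance, and the spikes carry a small share of the total variance. A spectral statistic has relative error at most

$$\gamma(\lambda)=\frac{\log(1+\lambda)-\lambda/(1+\lambda)}{\lambda-\log(1+\lambda)},$$

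plus a term that vanishes with these tolerances. For an absolute constant $c>0$ and every $\lambda>0$, relative error $c\gamma(\lambda)$ is NP-hard to achieve. It is even NP-hard to tell whether the chi-square $p$-value is exponentially close to 0 or to 1. Unless NP ⊂ BPP, the approximation barrier persists for Gaussian samples from the model itself. In fixed dimension and with comparable sample sizes, the spectral and likelihood ratio statistics are asymptotically equivalent under the null.

## 1 Introduction

Many studies compare a foreground group with a background group, such as treated and untreated cells, and seek the variation that only the foreground has. Contrastive dimension reduction methods, including contrastive PCA (Abid et al., 2018) and the contrastive latent variable model (Severson et al., 2019), extract this variation on the assumption that it exists.

Hawke et al. (2024) made the assumption testable. They attach a principal subspace to each group, and their null hypothesis of zero *contrastive dimension* says that the foreground subspace lies inside the background subspace. Their bootstrap test was conservative in simulations, so they suggested the likelihood ratio test as a more powerful replacement. The unrestricted maximum likelihood is explicit. The maximum under the null is a nonconvex problem on which they found gradient steps ineffective, and they left it open.

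This leaves two questions: can the statistic be computed efficiently, and if not, how close can an efficient algorithm get?

We answer both for spiked data (definition 2) whose weakest spike has signal-to-noise ratio at least $\lambda$. When the intrinsic dimensions are part of the input, the best polynomial-time approximation ratio $R^*(\lambda)$ satisfies

$$1+c\gamma(\lambda)\ \le\ R^*(\lambda)\ \le\ 1+\gamma(\lambda)\qquad\text{for all }\lambda>0,$$

unless P = NP. The function $\gamma$ decreases from 1 at weak signal and is asymptotic to $(\log\lambda)/\lambda$ at strong signal. Thus no fixed signal strength makes the problem tractable, and eigendecompositions achieve the best possible order of error at every strength.

Section 2 reviews earlier work and defines the problem. Section 3 gives the spectral method, section 4 states the theorems, and section 5 constructs the hard datasets. Section 6 discusses what remains open. All proofs are in appendix A.

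## 2 Background

We use the Gaussian version of model (3) of Hawke et al. (2024). The foreground $x_1,\dots,x_{n_x}$ and background $y_1,\dots,y_{n_y}$ are independent, with

$$x_i\sim\mathcal N_p(0,\Sigma_x),\quad y_j\sim\mathcal N_p(0,\Sigma_y),\qquad \Sigma_k=S_kS_k^\top+\sigma_k^2I,\quad k\in\{x,y\}.\tag{1}$$

The full-rank loadings $S_k\in\mathbb R^{p\times d_k}$ and the variances $\sigma_k^2>0$ are unknown. The dimensions $1\le d_x\le d_y<p$ are given. The null hypothesis is $H_0:\mathcal C(S_x)\subset\mathcal C(S_y)$, where $\mathcal C$ denotes column space. We set $\hat\Sigma_x=n_x^{-1}\sum_i x_ix_i^\top$, define $\hat\Sigma_y$ likewise, and assume $\operatorname{rank}\hat\Sigma_k>d_k$.

For a subspace $V$ with orthonormal basis matrix $U$, write $P_V=UU^\top$ and $M_V=U^\top MU$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $[A,B]=AB-BA$ and $\{A,B\}=AB+BA$. The letter $K$ denotes an absolute constant that may change between appearances.

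**Probabilistic PCA.** For one group, the likelihood in (1) is maximized by the leading sample eigenspace (Tipping and Bishop, 1999). This gives the denominator of the likelihood ratio.

**Common principal subspaces.** Flury (1987) and Franks and Hoff (2019) fit shared subspaces to several groups by iterative methods. Krzanowski (1979) compares groups through the sum of their eigenprojections, and Schott (1991) develops tests for a common subspace. Silin and Fan (2020) test equality of eigenspaces in high dimension, and Yoon et al. (2026) estimate a partially shared subspace from a weighted sum of projections. Our method also pools eigenprojections. Its new feature is a choice of weights that bounds the likelihood ratio from both sides. The factor 2 that it gives at weak signal parallels the guarantee for the truncated higher-order SVD (De Lathauwer et al., 2000).

**Optimization over subspaces.** Quadratic optimization is NP-hard over Grassmann, Stiefel and flag manifolds (Lai et al., 2024, 2025), and Tang et al. (2026) separate tractable from hard regimes. Shu (2026) proves that the unbalanced Procrustes problem is NP-hard. Peregudin (2026) finds approximation thresholds for a common-subspace objective built from a list of projectors. These results concern other objectives. Here a reduction may choose only two covariance matrices, both of which must fit (1). We know of no earlier hardness result or global approximation guarantee for the following statistic.

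**Definition 1.** The *contrastive likelihood ratio statistic* and its degrees of freedom are

$$\Lambda=-2\log\frac{\sup_{H_0}\text{likelihood}}{\sup\text{likelihood}},\qquad \nu=d_x(p-d_y).$$

**Definition 2.** The data are *$(\lambda,\eta)$-spiked* if for each group there is a matrix $\Sigma_k$ of the form (1) with

$$S_k^\top S_k\succeq\lambda\sigma_k^2I,\qquad \|S_k\|_F^2\le\eta p\sigma_k^2,\qquad \|\hat\Sigma_k-\Sigma_k\|\le\eta\sigma_k^2 .$$

**Remark 1.** Samples from (1) with bounded spikes of strength at least $\lambda$ have this property with high probability once $p/d_k$ and $n_k/p$ are large enough constants.

Finally, for $t>0$ let

$$\psi(t)=t-\log(1+t),\qquad \beta(t)=\log(1+t)-\frac t{1+t},\qquad \gamma(t)=\frac{\beta(t)}{\psi(t)},$$

and put $\psi(t)=0$ for $t\le0$. Functions act on symmetric matrices through their eigenvalues.

## 3 Methods

Fix a group and drop its index. Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $\hat\Sigma$, with orthonormal eigenvectors $u_i$. Put

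$$\underline s=\frac1{p-d}\sum_{i>d}\ell_i,\qquad \bar s=\frac1p\sum_{i}\ell_i,$$

and for $i\le d$ define the nonnegative weights

$$w_i^+=\Big(\frac1{\underline s}-\frac1{\ell_i}\Big)(\ell_i-\ell_p),\qquad w_i^-=\psi\Big(\frac{\ell_i}{\bar s}-1\Big)-\psi\Big(\frac{\ell_{d+1}}{\bar s}-1\Big).\tag{2}$$

For a $d$-dimensional subspace $V$, let $nD(V)$ be twice the log-likelihood lost by requiring $\mathcal C(S)=V$. Then

$$\Lambda=\min_{V_x\subset V_y}\ n_xD_x(V_x)+n_yD_y(V_y).\tag{3}$$

The loss is comparable to a weighted sum of squared distances.

**Lemma 1.** With $e_i=\|(I-P_V)u_i\|^2$,

$$\sum_{i\le d}w_i^-e_i\ \le\ D(V)\ \le\ \sum_{i\le d}w_i^+e_i .$$

Both bounds can be minimized exactly over nested pairs of subspaces.

**Algorithm 1: Spectral likelihood ratio**

*Input:* foreground, background, and dimensions $d_x\le d_y$.

1. Compute the eigenvectors $u_{k,i}$ and weights $w^\pm_{k,i}$ of each group.
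2. Form $M^\pm=\sum_k n_k\sum_{i\le d_k}w^\pm_{k,i}u_{k,i}u_{k,i}^\top$.
3. Let $T^\pm$ be the sum of the $p-d_y$ smallest eigenvalues of $M^\pm$.
4. Let $\tilde V_y$ be a leading $d_y$-dimensional eigenspace of $M^+$.
5. Let $\tilde V_x\subset\tilde V_y$ be a $d_x$-dimensional subspace containing $P_{\tilde V_y}u_{x,i}$ for all $i\le d_x$.

*Output:* the bounds $T^-,T^+$ and the null fit $(\tilde V_x,\tilde V_y)$.

## 4 Approximation guarantee and matching hardness

**Theorem 1.**

(a) For every dataset, $T^-\le\Lambda\le n_xD_x(\tilde V_x)+n_yD_y(\tilde V_y)\le T^+$.

(b) For every $\lambda>0$ there are $\eta_\lambda,K_\lambda>0$ such that all $(\lambda,\eta)$-spiked data with $\eta\le\eta_\lambda$ satisfy

$$T^+\le\big(1+\gamma(\lambda)+K_\lambda\eta\big)T^- .$$

(c) Fix $p$ and a parameter of (1) satisfying $H_0$. If $n_x,n_y\to\infty$ and $n_x/n_y$ has a limit in $(0,\infty)$, then $T^+-\Lambda\to0$ in probability and $T^+\to\chi^2_\nu$ in distribution.

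The factor $1+\gamma(\lambda)$ is below 2 for all $\lambda$. It is about 1.63, 1.20 and 1.04 at $\lambda=1$, 10 and 100. Our main result shows that the excess $\gamma(\lambda)$ cannot be reduced by more than a constant factor.

**Theorem 2.** There is an absolute constant $c>0$ such that, for every fixed $\lambda>0$ and $\eta\in(0,1)$, the following problem is NP-hard. Given rational $(\lambda,\eta)$-spiked data with $n_x=n_y$, and dimensions $d_x=d_y<p/2$, distinguish

$$\Lambda\le\big(1-c\gamma(\lambda)\big)\nu\qquad\text{from}\qquad\Lambda\ge\big(1+c\gamma(\lambda)\big)\nu .$$

By the chi-square tail bounds, the $p$-value $\mathbb P(\chi^2_\nu\ge\Lambda)$ is $1-e^{-\Omega(\nu)}$ in the first case and $e^{-\Omega(\nu)}$ in the second. So the decision of the chi-square calibrated test is NP-hard to compute at every fixed level in $(0,1)$.

Let $R^*(\lambda)$ be the infimum of all $R$ for which, for some $\eta>0$, a polynomial-time algorithm returns $T\in[\Lambda,R\Lambda+1]$ on all rational $(\lambda,\eta)$-spiked data. The additive 1 allows for rounding. Theorems 1 and 2 give the following.

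**Corollary 1.** Unless P = NP, $c\gamma(\lambda)\le R^*(\lambda)-1\le\gamma(\lambda)$ for every $\lambda>0$.

The barrier does not require adversarially placed observations.

**Theorem 3.** Fix $\lambda>0$ and $\eta\in(0,1)$. There are constants $\bar\lambda$ and $K_{\lambda,\eta}$ such that the following holds for every integer polynomial $n(p)\ge K_{\lambda,\eta}p$. Consider the instances of (1) with

$$d_x=d_y<p/2,\qquad \sigma_k=1,\qquad \lambda I\preceq S_k^\top S_k\preceq\bar\lambda I,\qquad \|S_k\|_F^2\le\eta p .$$

Suppose a randomized polynomial-time algorithm reads $n(p)$ observations per group, to polynomially many bits. If on every such instance it returns $T\in[\Lambda,(1+c\gamma(\lambda))\Lambda]$ with probability at least $2/3$, then NP ⊂ BPP.

**Remark 2.** Theorem 3 concerns the value of the statistic. The distributions in its proof are far from $H_0$, so it does not say that efficient tests must lose power.

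## 5 Hard datasets

In our construction, the foreground has $h$ strong contrastive directions that an optimal null fit includes. To make room for them, the fit must discard half of a $2h$-dimensional space. Choosing which half will amount to choosing a cut in a graph.

For a graph $\Gamma$, let $\operatorname{uncut}(\Gamma)$ be the least number of edges left uncut by a bipartition. We use two published results.

**Fact 1** (Berman and Karpinski, 1999). There is $\zeta>0$ such that, given a graph $\Gamma$ on $N$ vertices with maximum degree 3 and a rational $\tau\in[0,2]$, it is NP-hard to distinguish $\operatorname{uncut}(\Gamma)\le(\tau-\zeta)N$ (YES) from $\operatorname{uncut}(\Gamma)\ge(\tau+\zeta)N$ (NO).

**Fact 2** (property (T); Bekka et al., 2008, Theorem 4.2.5). In every orthogonal representation $\pi$ of $\mathrm{SL}_3(\mathbb Z)$, each vector $\xi$ is within $K\max_g\|\pi(g)\xi-\xi\|$ of an invariant vector. The maximum is over the six elementary matrices with a single off-diagonal entry 1.

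**Step 1: from subspaces to cuts.** A subspace can mix vertices, and a bounded spectrum has no room to give all vertices well-separated eigenvalues. We prevent mixing with seven matrices. This adapts the expander gadgets of Papadimitriou and Yannakakis (1991), using the known passage from expanding groups to quantum expanders (Harrow, 2008). It is also close in spirit to the separated families of Pisier (2014).

Let $q$ be the least prime with $m:=q^2+q+1\ge8\log(N+2)$. The group $\mathrm{SL}_3(\mathbb Z)$ acts doubly transitively on the $m$ points of the projective plane over $\mathbb F_q$. Let $\pi_1,\dots,\pi_6$ be the permutation matrices of its six elementary generators.

Choose $g_1,\dots,g_N\in\{\pm1\}^m$ so that these words and the two constant words are pairwise at Hamming distance at least $m/4$. A greedy search succeeds, because by Hoeffding's inequality each word excludes at most a fraction $e^{-m/8}$ of all words. It takes polynomial time since $m=O(\log N)$. Define

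$$\Pi_a=I_N\otimes\pi_a\quad(a\le6),\qquad \Pi_7=\operatorname{diag}(g_1,\dots,g_N).$$

Put $h=14Nm$, and view $h\times h$ matrices as $14\times14$ arrays of blocks. Let $G=\operatorname{diag}(1,\dots,14)\otimes I_{Nm}$. Define skew-symmetric matrices $B_0,B_1$ by their nonzero blocks above the diagonal:

- For $a,a'\le7$, block $(a,7+a')$ of $B_0$ is $\Pi_a$ if $a=a'$ and $I$ otherwise.
- Block $(1,2)$ of $B_1$ is $A_\Gamma\otimes I_m$, where $A_\Gamma$ is the adjacency matrix.

Call a symmetric orthogonal matrix a *reflection*. For $z\in\{\pm1\}^N$, let $X(z)$ be the block-diagonal reflection whose first seven blocks are $\operatorname{diag}(z)\otimes I_m$ and whose last seven are its negative. Direct multiplication gives

$$\{X(z),B_0\}=0,\qquad \|\{X(z),B_1\}\|_F^2=16m\cdot\#\{\text{edges uncut by }z\}.\tag{4}$$

**Lemma 2.** For every block-diagonal reflection $X$, some $z$ satisfies $\|X-X(z)\|_F\le K\|\{X,B_0\}\|_F$.

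**Step 2: removing the block constraint.** For $\omega,\epsilon\in(0,1]$, let $B=B_0+\omega B_1$ and

$$\mu=\min\|X_1G-GX_2-2\epsilon B\|_F^2,$$

where the minimum is over all pairs of $h\times h$ reflections with equal traces.

**Lemma 3.** $\big|\mu-16\epsilon^2\omega^2m\operatorname{uncut}(\Gamma)\big|\le K\epsilon^2(\omega^4+\epsilon)h$.

**Step 3: passing to a log-determinant.** From now on, $\beta$ and $\gamma$ without arguments mean $\beta(\lambda)$ and $\gamma(\lambda)$. Let $H=H_1\oplus H_2$, where both summands are copies of $\mathbb R^h$. For $\delta>0$ define

$$C_0=\gamma G^2-\frac{1+\gamma}2\big(G^2-\epsilon[B,G]\big),\qquad C=\begin{pmatrix}\delta^2C_0&\delta G\\ \delta G&-\delta^2C_0\end{pmatrix},$$

$$\varphi(s)=\frac{\log(1+\lambda s)-s\log(1+\lambda)}{\beta},\qquad J^*=\max_{W\subset H,\ \dim W=h}\ \operatorname{tr}C_W-\operatorname{tr}\varphi\big((P_{H_1})_W\big).$$

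**Lemma 4.** As $\delta\to0$, uniformly in $\lambda>0$, $\Gamma$, $\omega$ and $\epsilon$,

$$\frac{J^*}{\delta^2}=\frac{1+\gamma}2\Big(\|G\|_F^2+\epsilon^2\|B\|_F^2-\frac\mu4\Big)+o(1)\,h .$$

The uniformity in $\lambda$ is what makes $c$ an absolute constant.

**Step 4: the covariance matrices.** Assume $\|C\|\le1$. Take $\rho\ge4$, put $b=\rho\lambda$, and choose $\bar\lambda$ with $\psi(\bar\lambda)\ge(\rho+3)\lambda$. Let $d\ge2h$ and $p>2d$. In $\mathbb R^p$, take mutually orthogonal coordinate subspaces $H,E_1,E_2$ with $\dim E_1=h$ and $\dim E_2=d-2h$, and put $E=E_1\oplus E_2$. Extend $C$ by zero and define

$$\Theta_x=\lambda P_{H_1},\qquad \Theta_y=bP_H+\Delta,\qquad \Delta=\frac{1+b}b\big(\beta C-\psi(\lambda)P_{H_1}\big),$$

$$\Sigma_x=I+\Theta_x+\bar\lambda P_E,\qquad \Sigma_y=I+\Theta_y+\bar\lambda P_{E_2}.\tag{5}$$

The contrastive subspace is $E_1$. The shared space $E_2$ only serves to adjust $\nu$. With both noise variances held at 1, the population counterpart of $\Lambda/n$ is

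$$L=\min_{\dim V=d}\ \sum_k\Big[\operatorname{tr}\psi(\Sigma_k-I)-\operatorname{tr}\psi\big((\Sigma_k-I)_V\big)\Big].$$

**Lemma 5.** Each $\Sigma_k-I$ has rank $d$, with nonzero eigenvalues in $[\lambda,\bar\lambda]$, and $\|\Theta_y\|\le(\rho+2)\lambda$. With $L_0=h\psi(\lambda)+\operatorname{tr}\psi(\Theta_y)-h\psi(b)$,

$$|L-(L_0-\beta J^*)|\le16\beta h/\rho^2 .$$

The cut therefore moves $L$ by order $\beta(\lambda)h$, while $L$ itself has order $\psi(\lambda)h$. The ratio of these two scales is $\gamma(\lambda)$.

## 6 Conclusion and Future Work

Unless P = NP, the optimization problem raised by Hawke et al. (2024) has no polynomial-time approximation scheme, even when each group fits the model almost exactly. On spiked data, algorithm 1 has the best possible order of relative error. Three questions remain.

**The sharp constant.** Our $c$ is very small and we have not computed it. The exact value of $R^*(\lambda)$ is open.

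**Small intrinsic dimension.** The reduction needs growing $d_x$, $d_y$ and contrastive dimension. It does not exclude algorithms that are exponential only in these parameters.

**Dominant spikes.** When the spikes carry most of the variance, theorem 1(a) still holds, but the two bounds may be far apart. We do not know the best ratio in that regime.

## A Proofs

The function $\psi$ is convex, nondecreasing and 1-Lipschitz. By Weyl's inequalities, $M\mapsto\operatorname{tr}\psi(M)$ is monotone in the semidefinite order, and it is $d$-Lipschitz in spectral norm on $d\times d$ symmetric matrices. Jensen's inequality gives

$$\sum_i\psi(M_{ii})\le\operatorname{tr}\psi(M),\qquad \operatorname{tr}\psi(M_V)\le\operatorname{tr}\big(P_V\psi(M)\big).\tag{6}$$

We also use

$$\psi(\lambda)=\int_0^\lambda\frac{t\,dt}{1+t},\qquad \beta(\lambda)=\int_0^\lambda\frac{t\,dt}{(1+t)^2},\qquad \psi(\lambda)+\beta(\lambda)=\frac{\lambda^2}{1+\lambda}.\tag{7}$$

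Thus $\gamma(\lambda)$ is a weighted mean of $1/(1+t)$ over $[0,\lambda]$. It is decreasing and lies in $(0,1)$.

### A.1 Proof to lemma 1

Allowing $\mathcal C(S)\subset V$ does not change the supremum of the likelihood. With noise variance $s$, the admissible covariances are then $\Sigma=s(M\oplus I)$ with $M\succeq I$ on $V$. By von Neumann's trace inequality, we may take $M$ to commute with $\hat\Sigma_V$. Optimizing each eigenvalue gives

$$f(V,s):=\min_M\big(\log\det\Sigma+\operatorname{tr}\Sigma^{-1}\hat\Sigma\big)=p\log s+\frac{\operatorname{tr}\hat\Sigma}s-\operatorname{tr}\psi(\hat\Sigma_V/s-I).$$

The eigenvalues $a_i$ of $\hat\Sigma_V$ satisfy $a_i\le\ell_i$, so $\hat V=\operatorname{span}(u_1,\dots,u_d)$ minimizes $f(\cdot,s)$ for each $s$. Moreover,

$$s^2\partial_sf=ps-\operatorname{tr}\hat\Sigma+\sum_i(a_i-s)_+ .$$

This is positive for $s>\bar s$, and at most $(p-d)(s-\underline s)<0$ for $s<\underline s$. Hence $f(V,\cdot)$ has a minimizer $s_V\in[\underline s,\bar s]$. Since $D(V)=f(V,s_V)-f(\hat V,s_{\hat V})$,

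$$D(V,s_V)\le D(V)\le D(V,s_{\hat V}),\qquad D(V,s):=\sum_{i\le d}\psi(\ell_i/s-1)-\operatorname{tr}\psi(\hat\Sigma_V/s-I).\tag{8}$$

It suffices to bound $D(V,s)$ for $s\in[\underline s,\bar s]$.

*Lower bound.* We have $\sum_{i>d}\|P_Vu_i\|^2=\sum_{i\le d}e_i$. The second inequality in (6) therefore gives

$$D(V,s)\ge\sum_{i\le d}e_i\big[\psi(\ell_i/s-1)-\psi(\ell_{d+1}/s-1)\big].$$

The bracket equals $\int_{\ell_{d+1}}^{\ell_i}(1/s-1/t)_+\,dt$, which is nonincreasing in $s$. So it is at least $w_i^-$.

*Upper bound.* Let $R$ have columns $\sqrt{\ell_i-\ell_p}\,u_i$ for $i\le d$, so that $\hat\Sigma\succeq\ell_pI+RR^\top$. The $d\times d$ matrices $(RR^\top)_V$ and $R^\top P_VR$ have the same eigenvalues. The diagonal entries of $\ell_pI+R^\top P_VR$ are $\ell_i-(\ell_i-\ell_p)e_i$. By (6) and the tangent-line bound for $\psi$,

$$\operatorname{tr}\psi(\hat\Sigma_V/s-I)\ge\sum_{i\le d}\Big[\psi(\ell_i/s-1)-\Big(\frac1s-\frac1{\ell_i}\Big)_+(\ell_i-\ell_p)e_i\Big].$$

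The coefficient of $e_i$ has absolute value at most $w_i^+$. ∎

### A.2 Proof to theorem 1

(a) If $V_x\subset V_y$, the distance of any vector to $V_x$ is at least its distance to $V_y$. By lemma 1, the objective in (3) is at least $\operatorname{tr}((I-P_{V_y})M^-)\ge T^-$. For the output pair, each $u_{x,i}$ has equal distances to $\tilde V_x$ and $\tilde V_y$. Its objective is therefore at most $\operatorname{tr}((I-P_{\tilde V_y})M^+)=T^+$.

(b) The weights are scale invariant, so take $\sigma_k=1$. By Weyl's inequalities, $\ell_d\ge1+\lambda-\eta$, the later eigenvalues lie in $[1-\eta,1+\eta]$, and $\bar s\le1+2\eta$. Write $\ell_i=1+t$ for $i\le d$. For small $\eta$, (2) and (7) give

$$w_i^+\le\psi(t)+\beta(t)+K\eta(1+t),\qquad w_i^-\ge\psi(t)-K\eta(1+t).$$

The quotient $\psi(t)/(1+t)$ is bounded away from zero on $t\ge\lambda/2$. Hence

$$w_i^+/w_i^-\le1+\gamma(\lambda-\eta)+O_\lambda(\eta)\le1+\gamma(\lambda)+K_\lambda\eta .$$

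It follows that $M^+\preceq(1+\gamma(\lambda)+K_\lambda\eta)M^-$, which proves (b).

(c) Near the true parameter, the model and the null are smooth manifolds. The codimension of the null is $d_x(p-d_x)-d_x(d_y-d_x)=\nu$. Wilks' theorem for smooth submodels (Chernoff, 1954) gives $\Lambda\to\chi^2_\nu$.

Since $\Lambda=O_P(1)$, the Kullback–Leibler divergence from $\mathcal N(0,\hat\Sigma_k)$ to the optimal null fit tends to zero. That fit is therefore consistent. In each group, its subspace $V$ and noise variance $s=s_V$ satisfy $e_i\to0$ and $s\to\sigma^2$ in probability.

Let $R$ now have columns $\sqrt{\ell_i-\ell_{d+1}}\,u_i$ for $i\le d$, and put $Z=R^\top(I-P_V)R$ and $\mathcal L=\operatorname{diag}(\ell_1,\dots,\ell_d)$. Since $\hat\Sigma\preceq\ell_{d+1}I+RR^\top$, the eigenvalues of $\hat\Sigma_V$ are at most those of $\mathcal L-Z$. The latter exceed $s$ with probability tending to one. On that event, (8) gives

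$$D(V)\ge\frac{\operatorname{tr}Z}s+\log\det(I-\mathcal L^{-1}Z)=\sum_{i\le d}\Big(\frac1s-\frac1{\ell_i}\Big)(\ell_i-\ell_{d+1})e_i-O_P\big((\operatorname{tr}Z)^2\big).$$

The right side is $(1-o_P(1))\sum_iw_i^+e_i$. Arguing as in (a), we get $(1-o_P(1))T^+\le\Lambda\le T^+$. Hence $T^+-\Lambda=o_P(1)$. ∎

### A.3 Proof to lemma 2

Let $r=\|\{X,B_0\}\|_F$. Denote the diagonal blocks of $X$ by $X^{(a)}$, and put $Y=X^{(1)}$.

For $a\ne a'$ in $\{1,\dots,7\}$ we have $\|X^{(a)}+X^{(7+a')}\|_F\le r$. These pairs form a connected bipartite graph on the 14 blocks. So the first seven blocks are within $Kr$ of $Y$ in Frobenius norm, and the last seven are within $Kr$ of $-Y$. Block $(a,7+a)$ of $\{X,B_0\}$ now gives

$$\|[Y,\Pi_a]\|_F\le Kr\qquad(a\le7).$$

Split $Y$ into $m\times m$ blocks $Y_{uv}$ indexed by pairs of vertices. By double transitivity, an $m\times m$ matrix is invariant under conjugation by the group exactly when it is constant on its diagonal and constant off its diagonal. Let $\bar Y$ be obtained by orthogonally projecting each $Y_{uv}$ onto these matrices. Applying fact 2 to each block and summing squares gives $\|Y-\bar Y\|_F\le Kr$. Hence $\|[\bar Y,\Pi_7]\|_F\le Kr$.

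This commutator multiplies entry $(i,j)$ of $\bar Y_{uv}$ by $g_v(j)-g_u(i)\in\{0,\pm2\}$. The choice of codewords ensures two things:

- If $u\ne v$, the multiplier is nonzero in at least $m/4$ diagonal positions.
- For all $u,v$ and each row $i$, it is nonzero in at least $m/4-1\ge m/8$ off-diagonal positions.

Let $\alpha_u$ be the diagonal value of $\bar Y_{uu}$. It follows that

$$\|\bar Y-\operatorname{diag}(\alpha)\otimes I_m\|_F^2\le2\|[\bar Y,\Pi_7]\|_F^2\le Kr^2 .$$

The sign of a symmetric matrix, with $\operatorname{sign}0=1$, is a nearest reflection to it. Put $z=\operatorname{sign}\alpha$. Then $\operatorname{diag}(z)\otimes I_m$ is no farther from $\operatorname{diag}(\alpha)\otimes I_m$ than $Y$ is, so it is within $Kr$ of $Y$. ∎

### A.4 Proof to lemma 3

The absolute row and column sums of $B$ are at most 10, so $\|B\|\le10$.

*Upper bound.* Let $X=X(z)$ for an optimal cut $z$. Both $X$ and $G$ are diagonal, and $B_{ij}=0$ whenever $G_{ii}=G_{jj}$. Define $\Omega_{ij}=0$ in those positions, and otherwise

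$$\Omega_{ij}=\frac{B_{ij}(X_{jj}-X_{ii})}{2(G_{jj}-G_{ii})}.$$

Then $\Omega$ is skew-symmetric, $\|\Omega\|\le10$, and $[[\Omega,X],G]=B-XBX$. Take $X_1=X_2=e^{\epsilon\Omega}Xe^{-\epsilon\Omega}$. In spectral norm,

$$X_1G-GX_2-2\epsilon B=-\epsilon(B+XBX)+O(\epsilon^2).$$

Thus $\mu\le\epsilon^2\|\{X,B\}\|_F^2+K\epsilon^3h$, and (4) gives the upper bound.

*Lower bound.* Let $X_1,X_2$ attain $\mu$, and put $Z=X_1G-GX_2$. Comparison with $X_1=X_2=I$ gives $\|Z\|_F\le4\epsilon\|B\|_F\le K\epsilon\sqrt h$. Entrywise,

$$Z_{ij}+Z_{ji}=(G_{ii}+G_{jj})(X_1-X_2)_{ij},\qquad Z_{ij}-Z_{ji}=(G_{jj}-G_{ii})(X_1+X_2)_{ij}.$$

So $X_1-X_2$ and the off-diagonal blocks of $X_1$ have Frobenius norm at most $K\epsilon\sqrt h$. Let $X$ be the sign of the block-diagonal part of $X_1$. It is a block-diagonal reflection within $K\epsilon\sqrt h$ of both $X_1$ and $X_2$.

Because $X_1^2=X_2^2=I$, we have $X_1Z+ZX_2=0$. Therefore

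$$2\sqrt\mu\ge\|X_1(Z-2\epsilon B)+(Z-2\epsilon B)X_2\|_F=2\epsilon\|X_1B+BX_2\|_F,$$

and so $\mu\ge\epsilon^2\|\{X,B\}\|_F^2-K\epsilon^3h$.

Put $r_j=\|\{X,B_j\}\|_F$. Since $B_0$ and $B_1$ occupy different blocks, $\|\{X,B\}\|_F^2=r_0^2+\omega^2r_1^2$. Lemma 2, (4) and the Cauchy–Schwarz inequality give

$$16m\operatorname{uncut}(\Gamma)\le(r_1+Kr_0)^2\le(\omega^{-2}+K^2)(r_0^2+\omega^2r_1^2).$$

As $m\operatorname{uncut}(\Gamma)\le h$, we conclude that $\|\{X,B\}\|_F^2\ge16\omega^2m\operatorname{uncut}(\Gamma)-K\omega^4h$. ∎

### A.5 Proof to lemma 4

By the CS decomposition, the $h$-dimensional subspaces of $H$ are exactly the spans of vectors

$$\big(\sqrt{s_i}\,u_i,\ \sqrt{1-s_i}\,v_i\big),\qquad i\le h,$$

where $s_i\in[0,1]$ and $(u_i),(v_i)$ are orthonormal bases of $\mathbb R^h$. The objective defining $J^*$ is then a sum of $h$ terms of the form

$$j(s)=2\delta\theta\sqrt{s(1-s)}-\varphi(s)+\delta^2\big(s\alpha_1+(1-s)\alpha_0\big),$$

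with $s=s_i$, $\theta=u_i^\top Gv_i$, $\alpha_1=u_i^\top C_0u_i$ and $\alpha_0=-v_i^\top C_0v_i$. The coefficients $\theta,\alpha_0,\alpha_1$ are bounded by an absolute constant. By changing the sign of $v_i$, we may assume $\theta\ge0$. We claim that, uniformly in $\lambda$,

$$\max_{0\le s\le1}j(s)=\delta^2\big(\max\{\theta^2+\alpha_1,\ \gamma\theta^2+\alpha_0\}+o(1)\big).\tag{9}$$

Differentiating the numerator of $\varphi$ in $\lambda$ shows that

$$\varphi(s)=s(1-s)r(s),\qquad r(s)=\mathbb E\,\frac{1+t}{1+ts},$$

where $t$ has distribution function $\beta(t)/\beta(\lambda)$ on $[0,\lambda]$. Hence $r(0)=1/\gamma$ and $1\le r(s)\le\min\{1/s,1/\gamma\}$. In particular $\varphi(s)\le\min\{1-s,s/\gamma\}$. The choices $s=1-\delta^2\theta^2$ and $s=\gamma^2\delta^2\theta^2$ prove the lower bound in (9).

For the upper bound, a maximizer has $j(s)\ge j(0)\ge-K\delta^2$. Since $r\ge1$, this forces $s(1-s)\le K\delta^2$. Completing the square gives

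$$j(s)\le\delta^2\big(\theta^2/r(s)+s\alpha_1+(1-s)\alpha_0\big).$$

If $1-s\le K\delta^2$, the bound $r\ge1$ finishes the argument. If $s\le K\delta^2$, we need $1/r(s)\le\gamma+o(1)$ uniformly in $\lambda$. Fix $\xi>0$ and define $\lambda_0$ by $\beta(\lambda_0)=2\beta(1/\xi)$.

- If $\lambda\le\lambda_0$, then $r(s)\ge r(0)/(1+\lambda_0s)$, so $1/r(s)\le\gamma+\lambda_0s$.
- If $\lambda>\lambda_0$, then $t\ge1/\xi$ with probability at least $1/2$. On that event $(1+ts)/(1+t)\le s+\xi$, so $1/r(s)\le2(s+\xi)$.

Letting $\delta\to0$ and then $\xi\to0$ proves (9).

Now choose one of the two branches of (9) for each $i$. Let $Q_1$ and $Q_2$ project onto the spans of the $u_i$ and the $v_i$ assigned to the first branch. For fixed $Q_1,Q_2$, the best bases are singular vectors of $Q_1GQ_2$ and of $(I-Q_1)G(I-Q_2)$. Thus, up to $o(1)h$, the value $J^*/\delta^2$ is the maximum over projections of equal rank of

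$$\Phi=\|Q_1GQ_2\|_F^2+\gamma\|(I-Q_1)G(I-Q_2)\|_F^2+\operatorname{tr}\big((Q_1+Q_2-I)C_0\big).$$

With $a=\operatorname{tr}(Q_1GQ_2G)$ and $F=G^2-\epsilon[B,G]$, expansion gives

$$\Phi=\frac{1+\gamma}2\Big(2a-\operatorname{tr}\big((Q_1+Q_2)F\big)+\|G\|_F^2\Big),$$

$$\|Q_1G-GQ_2-\epsilon B\|_F^2=\operatorname{tr}\big((Q_1+Q_2)F\big)-2a+\epsilon^2\|B\|_F^2 .$$

Substituting $X_j=2Q_j-I$ shows that the last expression has minimum $\mu/4$. ∎

### A.6 Proof to lemma 5

Since $\beta\le\psi(\lambda)\le\lambda^2/(1+\lambda)$ and $\|C\|\le1$,

$$\|\Delta\|\le\frac{2(1+b)\psi(\lambda)}b\le2\lambda\le\frac b2 .$$

This gives the claims about ranks and eigenvalues, and also $\|\Theta_x\|+\|\Theta_y\|\le\psi(\bar\lambda)$.

*Some optimal $V$ has the form $W\oplus E$ with $W\subset H$.* For $M\succeq0$ we have $\operatorname{tr}\psi(M_V)=\operatorname{tr}\psi(M^{1/2}P_VM^{1/2})$. So nothing is lost by replacing $V$ with a $d$-dimensional subspace of $H\oplus E$ that contains the projection of $V$. Since $\dim(H\oplus E)=d+h$, we then have $\dim(V\cap H)\ge h$. Write $V=W\oplus V'$ orthogonally, with $W\subset H$ and $\dim W=h$. Then $\dim V'=\dim E$. Put $e=\operatorname{tr}(P_HP_{V'})$.

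Set $E_x=E$ and $E_y=E_2$. The matrix $(\Sigma_k)_V$ equals $(I+\Theta_k)_V$ with $\bar\lambda(P_{E_k})_{V'}$ added to its $V'$ block. The Schur complement of the $W$ block in $(I+\Theta_k)_V$ is at least $I$. Hence

$$\log\det(\Sigma_k)_V\ge\log\det(I+\Theta_k)_W+\log\det(I+\bar\lambda P_{E_k})_{V'} .$$

Subtracting this from $\operatorname{tr}(\Sigma_k-I)_V$ and using (6) gives

$$\operatorname{tr}\psi\big((\Sigma_k-I)_V\big)\le\operatorname{tr}\psi\big((\Theta_k)_W\big)+\|\Theta_k\|e+\psi(\bar\lambda)\operatorname{tr}(P_{E_k}P_{V'}).$$

The last trace equals $\dim E-e$ for $k=x$, and is at most $\dim E_2$ for $k=y$. In the sum over $k$, the coefficient of $e$ is therefore nonpositive. So $W\oplus E$ is at least as good as $V$, and

$$L=h\psi(\lambda)+\operatorname{tr}\psi(\Theta_y)-\max_W\sum_k\operatorname{tr}\psi\big((\Theta_k)_W\big).$$

*Evaluating the maximum.* The identity $\psi(\lambda s)=\psi(\lambda)s-\beta\varphi(s)$ gives

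$$\operatorname{tr}\psi\big((\Theta_x)_W\big)=\psi(\lambda)\operatorname{tr}(P_{H_1})_W-\beta\operatorname{tr}\varphi\big((P_{H_1})_W\big).$$

We have $\psi'(b)=b/(1+b)$, and $\psi''\le4/(1+b)^2$ on $[b/2,\infty)$. Taylor's theorem, applied to the eigenvalues of $\Delta_W$, gives

$$\operatorname{tr}\psi\big((\Theta_y)_W\big)=h\psi(b)+\beta\operatorname{tr}C_W-\psi(\lambda)\operatorname{tr}(P_{H_1})_W+\mathrm{rem},$$

where

$$0\le\mathrm{rem}\le\frac{8h\psi(\lambda)^2}{b^2}\le\frac{8h\lambda^2}{\rho^2(1+\lambda)^2}\le\frac{16\beta h}{\rho^2}.$$

The last step uses $\beta\ge\lambda^2/(2(1+\lambda)^2)$, which follows from (7). Adding the two expressions proves the lemma. ∎

### A.7 Proof to theorem 2

*Absolute constants.* Take an instance $(\Gamma,\tau)$ of fact 1 and put

$$J_\tau=\delta^2\,\frac{1+\gamma}2\big(\|G\|_F^2+\epsilon^2\|B\|_F^2-4\epsilon^2\omega^2m\tau N\big),\qquad c_0=\frac{\delta^2\epsilon^2\omega^2\zeta}{14}.$$

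Changing $\tau$ by $\zeta$ changes $J_\tau$ by at least $2c_0h$. Choose $\omega$, then $\epsilon$, then $\delta$ so small that the errors in lemmas 3 and 4 contribute at most $c_0h$ to $J^*$, and so that $\|C\|\le1$ and $|J_\tau|\le h$. Then

$$\text{YES: }J^*\ge J_\tau+c_0h,\qquad\text{NO: }J^*\le J_\tau-c_0h .$$

Choose $\rho\ge4$ with $16/\rho^2\le c_0/4$. None of these choices depends on $\lambda$, $\eta$ or $\Gamma$. With $L_\tau=L_0-\beta J_\tau$, lemma 5 gives

$$\text{YES: }L\le L_\tau-\tfrac34c_0\beta h,\qquad\text{NO: }L\ge L_\tau+\tfrac34c_0\beta h.\tag{10}$$

By (7), $a\psi(\lambda)\le\psi(a\lambda)\le a^2\psi(\lambda)$ for $a\ge1$. Convexity and $\operatorname{tr}C=0$ give $\operatorname{tr}\psi(\Theta_y)\ge2h\psi(b)-h\psi(\lambda)$. Therefore

$$3h\psi(\lambda)\le L_\tau\le K_1h\psi(\lambda),\qquad K_1=2+2(\rho+2)^2.\tag{11}$$

Set $c=c_0/(4K_1)$.

*From $L$ to $\Lambda$.* Let $d/h\ge2$ be an integer constant, to be specified. Choose a constant $\eta'\in(0,\min\{\eta,1/4\}]$ with

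$$16(1+\bar\lambda)\eta'd\le c_0\beta h/4 .$$

Let $p$ be a constant integer multiple of $d$ with $p>2d$ and $p\ge\bar\lambda d/\eta'$. Consider any data with $n_x=n_y=n$ and $\|\hat\Sigma_k-\Sigma_k\|\le\eta'$, where $\Sigma_k$ is given by (5). These data are $(\lambda,\eta)$-spiked.

In each group $[\underline s,\bar s]\subset[1-\eta',1+2\eta']$. For $s$ in that interval, $\|\hat\Sigma_k/s-\Sigma_k\|\le4(1+\bar\lambda)\eta'$. Each of the two terms of $D(V,s)$ in (8) is thus within $4(1+\bar\lambda)\eta'd$ of its counterpart in $L$. Since $d_x=d_y=d$, the null forces $V_x=V_y$, and

$$|\Lambda/n-L|\le16(1+\bar\lambda)\eta'd\le c_0\beta h/4 .$$

Together with (10) and (11), this gives

$$\text{YES: }\Lambda\le(1-2c\gamma)nL_\tau,\qquad\text{NO: }\Lambda\ge(1+2c\gamma)nL_\tau.\tag{12}$$

*Placing the threshold at $\nu$.* Take $d/h\ge\max\{2,6K_1\psi(\lambda)\}$. Since $dp/2\le\nu\le dp$, (11) gives $3p\le\nu/L_\tau=O(p)$. Let $n$ be an integer within 1 of $\nu/L_\tau$. Then $n\ge2p$ and $nL_\tau=(1+O(1/p))\nu$.

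For group $k$, take the $2p$ columns of $\pm\sqrt{n/2}\,\Sigma_k^{1/2}$ together with $n-2p$ zero vectors. These points are centered and have sample covariance $\Sigma_k$. Symmetric rounding to $O(\log p)$ bits keeps the sample covariance within $\eta'$ of $\Sigma_k$. For rational $\lambda$, all these quantities can be computed to the required precision in polynomial time.

By taking disjoint copies of $\Gamma$, we may assume that $N$ is large. Then (12) gives the stated gap, with $3c/2$ in place of $c$. For irrational $\lambda$, use a rational $\lambda'>\lambda$ with $\gamma(\lambda')\ge\frac23\gamma(\lambda)$, since $(\lambda',\eta)$-spiked data are also $(\lambda,\eta)$-spiked. ∎

### A.8 Proof to theorem 3

Use the preceding construction with $d=2h$, replacing an irrational $\lambda$ by $\lambda'$ as above. The covariances (5) satisfy the conditions of the theorem.

Draw $n=n(p)$ Gaussian observations per group. For $n\ge p$, Vershynin (2018, Theorem 4.6.1) gives

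$$\|\hat\Sigma_k-\Sigma_k\|\le K\sqrt{p/n}\,\|\Sigma_k\|$$

in both groups with probability at least $1-4e^{-p}$. Choose $K_{\lambda,\eta}$ so that the right side is at most $\eta'$. Then (12) holds on this event. The observations can be generated to polynomially many bits in randomized polynomial time, with exponentially small error in total variation.

If the algorithm also succeeds, its output is at most $nL_\tau$ on YES instances and at least $(1+c\gamma(\lambda))nL_\tau$ on NO instances. This decides the problem in fact 1 with probability at least $2/3-o(1)$. Hence NP ⊂ BPP. ∎
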